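\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Er}{\mathsf E}
\newcommand{\mm}{\mathsf m}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lc}{\log\cosh}
\newcommand{\Par}{\mathcal P}
\newcommand{\I}{\mathcal I}
\newcommand{\gibbs}[1]{\langle #1\rangle}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\PM}{\varphi_{\rm PM}}

\title{Short proofs of verticality and reentrance\\below the Nishimori point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
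\maketitle

\begin{abstract}
We give short proofs, without computer assistance, of Pei's three theorems on the ferromagnetic boundary of biased Ising spin glasses. The boundary is vertical in the Sherrington--Kirkpatrick (SK) model, reentrant near the triple point of every $p$-spin model with $p\ge3$, and reentrant on a decorated square lattice. In the SK model the difficulty is Lopatto's theorem that the Parisi measure has no gap at the origin. We deduce it from the Hermite expansion of the square root of a single density. For the $p$-spin models, the inequality between the specific heats of the two competing phases is one application of Cauchy--Schwarz, valid for all real $p>2$. On the lattice, sharper classical criteria leave only a few evaluations of elementary expressions. Each of the three theorems is obtained with somewhat better constants or ranges.
\end{abstract}

\section{Introduction}

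\subsection{The question}

In an Ising spin glass with couplings of positive mean, gauge symmetry forbids ferromagnetic order at any bias for which the point on the Nishimori line is not ordered~\cite{N81}. Below the multicritical point the ferromagnetic boundary is therefore either vertical, as Nishimori proposed~\cite{N86}, or reentrant, meaning that order is lost on cooling. Pei~\cite{Pei} showed that both cases occur. His vertical example rests on a difficult theorem about Parisi measures, and his two reentrant examples rest on interval arithmetic. The purpose of this paper is to prove all three by short arguments that can be checked by hand.

\subsection{Main results}

For an integer $p\ge2$, attach to the $p$-subsets $I$ of $\{1,\dots,N\}$ independent Gaussian couplings $J_I$ of mean $j_0p!/N^{p-1}$ and variance $p!/(2N^{p-1})$. Let $\gibbs\cdot$ be the Gibbs average on $\{\pm1\}^N$ with weight $\exp(\beta\sum_IJ_I\prod_{i\in I}\sigma_i)$. Put $T=1/\beta$ and $m=N^{-1}\sum_i\sigma_i$. The Nishimori line is $\beta=2j_0$. The SK model is the case $p=2$, with couplings $N(J_0/N,1/N)$, where $J_0=2j_0$.

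\begin{theorem}[SK: a vertical boundary]\label{thm:sk}
Let $p=2$ and $T>0$. Then $\E\gibbs{m^2}\to0$ if $J_0\le\max(1,T)$, and $\liminf_N\E\gibbs{m^2}>0$ otherwise. For every $J_0\ge1$,
\[
\limsup_N\E\gibbs{m^2}\le\bigl(12(J_0-1)\bigr)^{1/2}.
\]
\end{theorem}

For $p\ge3$, let $\beta_1$ be the inverse temperature at which the unbiased model breaks replica symmetry. The constants $q_1,A_{\rm SG},A_{\rm FM}$ of the triple point are those of~\cite{N26,Pei} and are defined in Section~\ref{sec:triple}.

\begin{theorem}[$p$-spin: reentrance]\label{thm:p}
Let $p\ge3$. Then $A_{\rm FM}>A_{\rm SG}$. Put $m_1=4^{-1/(p-2)}$ and fix
\[
c>c_*:=\bigl(2\beta_1q_1^p/(A_{\rm FM}-A_{\rm SG})\bigr)^{1/2}.
\]
For $j_0=\beta_1/2+\delta$ with $\delta>0$ small enough, the following hold.
\begin{enumerate}
\item[\textup{(i)}] At $\beta=2j_0$, the expected Gibbs mass of $\{|m|\le m_1\}$ is exponentially small in $N$. For odd $p$, so is that of $\{m\le m_1\}$.
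\item[\textup{(ii)}] At $\beta=\beta_1+c\sqrt\delta>2j_0$, one has $\E\gibbs{|m|}\to0$.
\end{enumerate}
\end{theorem}

Pei's lattice is built as follows. A \emph{branch} consists of a connector edge, two parallel paths of $1000$ edges each, and another connector edge, in series. A \emph{unit} is a branch in parallel with a direct edge. The \emph{gadget} $H$ consists of a terminal edge, ten units and another terminal edge, in series. Substituting $H$ for each bond of $\Z^2$ gives the graph $\Z^2[H]$. Its edges carry independent couplings $J_e=\pm1$. In this model $p$ denotes $\Pp(J_e=-1)$, and $\beta_N(p)=\frac12\log((1-p)/p)$. Let $M_L$ be the average of all spins in a decorated box of side $L$, with free or periodic boundary conditions.

\begin{theorem}[A decorated square lattice]\label{thm:lat}
Let $p_0=9/10000$. For each fixed $\beta$ and $p$, uniqueness of the Gibbs state has probability $0$ or $1$. Moreover:
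\begin{enumerate}
\item[\textup{(a)}] If $p=p_0$, and $\beta\le1.6$ or $\beta\ge6.91$, the Gibbs state is almost surely unique.
\item[\textup{(b)}] If $p=p_0$ and $1.957\le\beta\le4.913$, it is almost surely not unique.
\item[\textup{(c)}] If $0<p\le3/2500$ and $\beta=\beta_N(p)$, it is almost surely not unique, and $\liminf_L\E\gibbs{M_L^2}>0$. At $p=p_0$, where $\beta_N=3.506\ldots$, this limit inferior is at least $0.1$.
\end{enumerate}
\end{theorem}

These statements contain Theorems 1.1--1.3 of~\cite{Pei}. There the SK bound is stated for $J_0\le21/20$, and the cold point has $c=\sqrt2\,c_*$. The four lattice thresholds there are $1.54235$, $1.96616$, $4.91155$ and $6.98554$. The lower bound on $\E\gibbs{M_L^2}$ is $0.08$, and its positivity is proved for $p\le1/1000$. Remark~\ref{rem:var} recovers the variational form of the SK theorem. We do not treat the supplementary results of~\cite{Pei}, such as the numerical instances for $p=3,4$ far below the triple point.

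\subsection{Relation to earlier work}

\paragraph{The SK model.} Dey and Kang~\cite{DK} reduced verticality to an envelope bound and Toulouse's identity for the zero-field susceptibility. We also use their observation that the averaged unbiased Gibbs measure is uniform. Pei identified the susceptibility with a second derivative of the Parisi solution, and we repeat his short argument. The value of this derivative comes from Lopatto's theorem~\cite{L1} that the support of the Parisi measure accumulates at $0$.

The proofs of Lopatto's theorem known to us all control the shape of the self-consistency function $\Gamma$ throughout a putative gap. The current version of~\cite{L1} uses five shape inequalities and a covariance identity for $\Gamma'''$. The proofs in~\cite[Appendix B]{L2} and~\cite[\S9]{Pei2} also go through the sign of $\Gamma'''$. These works exclude every gap, which is more than is needed here. The proof in~\cite{Pei} treats only the first gap and uses a computer-verified Lyapunov function. Our proof uses just one of Lopatto's five inequalities, which we reprove as Lemma~\ref{lem:mono}, and it involves neither $\Gamma''$ nor $\Gamma'''$. We have not found its main step, Lemma~\ref{lem:gauss}, in the literature.

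\paragraph{The $p$-spin models.} The coefficients $A_{\rm SG}$ and $A_{\rm FM}$ are due to Nishimori~\cite{N26}. The rigorous comparison of two second-order expansions is Pei's plan, and the integration by parts in Lemma~\ref{lem:triple} is also his. He proves $A_{\rm FM}>A_{\rm SG}$ by interval arithmetic for $p\le25$ and by certified asymptotics for larger $p$. Nishimori has since proved the corresponding sign analytically for the Potts gauge glass~\cite{N26b}. We have not compared that derivation with Lemma~\ref{lem:sign} and claim no priority over it for the method. Part (i) of Theorem~\ref{thm:p} is essentially Chen's weak-recovery theorem~\cite{C19}.

\paragraph{The lattice.} The gadget, its decimation and the classification of its units are Pei's, as is the use of Kitatani's inequality~\cite{K} to delete edges. The averaged contour bound is that of Horiguchi and Morita~\cite{HM}. For uniqueness we combine Newman's theorem~\cite{New} with a classical comparison between random and uniform ferromagnets, of the kind used by Falk and Gehring~\cite{FG}.

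No result of~\cite{Pei,Pei2,L1,L2} is used without proof.

\subsection{How the proofs go}

\paragraph{Verticality.} At the right end of a gap at the origin, the rescaled cavity field has density proportional to $e^V$ with respect to the Gaussian measure. Optimality says that the $L^2$ norm of $V'$ is at least the $L^2$ norm of $V''$ and at least the mean of $V''+V'^2$. Expanding $e^{V/2}$ in Hermite polynomials shows that this is impossible. The unmagnetized side needs only a first moment and Nishimori's identity.

\paragraph{Reentrance near the triple point.} The inequality $A_{\rm FM}>A_{\rm SG}$ turns out to say that $\lc x$ and $x\tanh x$ are not perfectly correlated. The Parisi measure just above $\beta_1$ has two atoms, by continuity and a count of fixed points. Both free energies are then bounded by Taylor's formula, and no branch of solutions has to be constructed.

\paragraph{The lattice.} Our uniqueness criterion involves $\E\tanh|K|$ for the effective coupling $K$, and this quantity factorizes over the units. A suitable local observable gives non-uniqueness as soon as the Peierls series converges, which leaves room for crude estimates. On the Nishimori line the long paths can be deleted.

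\subsection{Organization}

Section~\ref{sec:parisi} collects standard facts. Sections~\ref{sec:sk} and~\ref{sec:accum} prove Theorem~\ref{thm:sk}, Section~\ref{sec:p} proves Theorem~\ref{thm:p}, and Section~\ref{sec:lat} proves Theorem~\ref{thm:lat}. The three proofs are independent, and auxiliary symbols are local to each.

\section{The Parisi functional}\label{sec:parisi}

Let $\xi(q)=\xi_\beta(q)=\beta^2q^p/2$, and let $g$ be a standard Gaussian. For a probability measure $\mu$ on $[0,1]$ with distribution function $\alpha$, define $u=u_\mu$ and $X$ by
\begin{gather*}
u_s+\tfrac12\xi''(s)\bigl(u_{xx}+\alpha(s)u_x^2\bigr)=0,\qquad u(1,x)=\lc x,\\
\dd X_s=\xi''(s)\alpha(s)u_x(s,X_s)\,\dd s+\sqrt{\xi''(s)}\,\dd W_s,\qquad X_0=0.
\end{gather*}
Put $\Gamma_\mu(s)=\E u_x(s,X_s)^2$, so that $\Gamma_\mu(0)=0$ by symmetry, and
\[
\Par(\mu,h)=\log2+u(0,h)-\frac12\int_0^1s\xi''(s)\alpha(s)\,\dd s,\qquad
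\Phi_\mu(q)=\frac12\int_0^q\xi''(s)(\Gamma_\mu(s)-s)\,\dd s.
\]
Let $F^0(\beta,h)$ be the limit of $N^{-1}\E\log Z$ for the model with $j_0=0$ and an additional term $hNm$ in the exponent.

\begin{proposition}[Known facts]\leavevmode
\begin{enumerate}
\item[\textup{(P1)}] The limit exists and $F^0(\beta,h)=\min_\mu\Par(\mu,h)$ \textup{(\cite{T,Pan}; see \cite[(2.0.1)]{JT})}. The minimizer is unique \textup{\cite{AC2}}.
\item[\textup{(P2)}] $u(s,\cdot)$ is even and smooth, with $|u_x|\le1$ and $0<u_{xx}\le1$. The function $\Gamma_\mu$ is $C^1$, with $\Gamma_\mu'(s)=\xi''(s)\E u_{xx}(s,X_s)^2$. Under weak convergence of $\mu$, the functions $u,u_x,u_{xx},\Gamma_\mu,\Gamma_\mu'$ converge uniformly \textup{\cite[Propositions 1--3]{AC1}, \cite[\S8]{JT}}.
\item[\textup{(P3)}] $\mu$ minimizes $\Par(\cdot,0)$ if and only if it is supported on the maximizers of $\Phi_\mu$. In that case $\Gamma_\mu(q)=q$ and $\Gamma_\mu'(q)\le1$ on its support \textup{\cite[Proposition 1.1]{JT}}, and the support contains $0$ \textup{\cite[Theorem 1]{AC1}}.
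\end{enumerate}
\end{proposition}

The continuity in (P2) is joint in $(\beta,\mu)$. Indeed, fix $\bar\beta>\beta$. The time change $s\mapsto(\beta/\bar\beta)^{2/(p-1)}s$ turns $(\beta,\mu)$ into $\bar\beta$ and the image of $\mu$. On the remaining time interval $\alpha=1$, which only adds a constant to $u$.

Suppose that $\alpha\equiv\lambda$ on $[s,t)$, and let $v=\xi'(t)-\xi'(s)$. The Cole--Hopf formula reads $e^{\lambda u(s,x)}=\E e^{\lambda u(t,x+\sqrt vg)}$, or $u(s,x)=\E u(t,x+\sqrt vg)$ if $\lambda=0$. Differentiating it twice shows that $S_\lambda:=u_{xx}+\lambda u_x^2$ satisfies
\begin{equation}\label{eq:CH}
S_\lambda(s,x)=\int S_\lambda(t,y)\,\pi_x(\dd y),\qquad
\pi_x(\dd y)\propto e^{\lambda u(t,y)-(y-x)^2/(2v)}\,\dd y.
\end{equation}
By Girsanov's theorem, the probability measure $\pi_x$ is the law of $X_t$ given $X_s=x$.

Finally, let $\gibbs\cdot_0$ be the Gibbs average for the centred couplings. Their law is invariant under the gauge transformations $J_I\mapsto J_I\prod_{i\in I}\tau_i$, $\tau\in\{\pm1\}^N$. So $\E\gibbs\cdot_0$ is the uniform measure, and
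\begin{equation}\label{eq:unif}
\E\gibbs{\ind\{m=a\}}_0\le e^{-N\I(a)},\qquad
\I(a)=\sum_{k\ge1}\frac{a^{2k}}{2k(2k-1)}\ge\frac{a^2}2+\frac{a^4}{12}+\frac{a^6}{30}.
\end{equation}

\section{The Sherrington--Kirkpatrick model with a Curie--Weiss bias}\label{sec:sk}

Let $p=2$ and $\gamma=\beta J_0$. Then $\gibbs\cdot$ is $\gibbs\cdot_0$ tilted by $e^{\gamma Nm^2/2}$. The function
\[
R_N(\gamma)=N^{-1}\E\log\gibbs{e^{\gamma Nm^2/2}}_0
\]
is convex, with $R_N(0)=0$ and $R_N'=\frac12\E\gibbs{m^2}$. Put $\varphi(h)=F^0(\beta,h)-F^0(\beta,0)$, let $\mu_h$ minimize $\Par(\cdot,h)$, and let $\chi=\partial_x^2u_{\mu_0}(0,0)$. The next theorem is proved in Section~\ref{sec:accum}.

\begin{theorem}[Lopatto]\label{thm:accum}
Either $\mu_0=\delta_0$, or $0$ is an accumulation point of the support of $\mu_0$. Consequently $\chi=\min(1,1/\beta)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sk}]
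\emph{The magnetized side.} By (P1),
\begin{equation}\label{eq:sandwich}
u_{\mu_h}(0,h)-u_{\mu_h}(0,0)\le\varphi(h)\le u_{\mu_0}(0,h)-u_{\mu_0}(0,0).
\end{equation}
Every weak limit of $\mu_h$ as $h\to0$ minimizes $\Par(\cdot,0)$ and hence equals $\mu_0$. So (P2) gives $\varphi(h)=\chi h^2/2+o(h^2)$. For $\gamma>0$ we have $\gamma m^2/2\ge hm-h^2/(2\gamma)$, and therefore
\[
\frac\gamma2\liminf_N\E\gibbs{m^2}\ge\liminf_NR_N(\gamma)\ge\varphi(h)-\frac{h^2}{2\gamma}.
\]
The right side is positive for small $h\ne0$ if $\gamma\chi>1$, that is, if $J_0>\max(1,T)$.

\emph{The unmagnetized side.} For $\gamma\ge0$ the normalization $\gibbs{e^{\gamma Nm^2/2}}_0$ is at least $1$. So \eqref{eq:unif} gives $\E\gibbs{\ind\{m=a\}}\le e^{N(\gamma a^2/2-\I(a))}$. Since $m$ takes $N+1$ values,
\begin{equation}\label{eq:first}
\limsup_N\E\gibbs{m^2}\le\max\{a^2:\ |a|\le1,\ \I(a)\le\gamma a^2/2\}.
\end{equation}
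The maximum is $0$ for $0\le\gamma\le1$. As $\E\gibbs{m^2}$ is nondecreasing in $\gamma$, this settles every $J_0\le T$.

At the Nishimori point $\beta=J_0=1+\delta$ with $\delta\ge0$, we have $\gamma=(1+\delta)^2$. The constraint in \eqref{eq:first} then implies $a^2+\frac25a^4\le12\delta+6\delta^2$, and hence $a^2\le12\delta$. Thus for every $J_0>0$, the limit superior at $\beta=J_0$ is at most $12(J_0-1)_+$.

Now fix $J_0>0$, and let subscripts indicate the inverse temperature. Nishimori's gauge identity~\cite{N81} states that
\[
\E\gibbs{\sigma_i\sigma_j}_\beta=\E\bigl[\gibbs{\sigma_i\sigma_j}_\beta\gibbs{\sigma_i\sigma_j}_{J_0}\bigr].
\]
Average over $i,j$, apply Cauchy--Schwarz, and use the identity again at $\beta=J_0$. This gives $\E\gibbs{m^2}_\beta\le(\E\gibbs{m^2}_{J_0})^{1/2}$, which proves both the case $J_0\le1$ and the stated bound.
\end{proof}

\begin{remark}[Variational form]\label{rem:var}
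Let $\gamma>0$. By Chen's formula~\cite{C14}, $R_N(\gamma)$ converges to $R(\gamma)=\max_{|a|\le1}\{\varphi(\gamma a)-\gamma a^2/2\}$. Theorems 3.1 and 4.1 of~\cite{Pei} are phrased in terms of the set $\Omega$ of maximizers, and they follow as well.

Lemma~\ref{lem:mono} with $\lambda=0$ and \eqref{eq:sandwich} give the envelope $\varphi(h)\le\chi h^2/2$. So $\Omega=\{0\}$ if $\gamma\chi<1$, while $0\notin\Omega$ if $\gamma\chi>1$. Jensen's inequality and the uniformity of $\E\gibbs\cdot_0$ give $\varphi\le\lc$, so $\Omega=\{0\}$ at $\gamma=1$ too.

Let $Y$ be the largest $a^2\le1$ with $\lc(J_0^2a)\ge J_0^2a^2/2$. It is continuous in $J_0$, because $x^{-2}\lc x$ is strictly decreasing. Put $b=\min\{Y,12(J_0-1)_+\}^{1/2}$. Since $\lc x\ge xa-\I(a)$, the proof above gives $\limsup_N\E\gibbs{m^2}\le b$. By convexity and the continuity of $b$, the right derivative satisfies $R'(\gamma+)\le b/2$. Keeping the field $\gamma a$ fixed in Chen's formula as $\gamma$ increases shows that $a^2\le2R'(\gamma+)\le b$ on $\Omega$. Finally, let $\varepsilon^2>b$. Markov's inequality for $e^{\eta Nm^2/2}$ with small $\eta>0$, and Gaussian concentration of $\log Z$, show that $\E\gibbs{\ind\{|m|\ge\varepsilon\}}$ is exponentially small.
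\end{remark}

\section{Accumulation at the origin}\label{sec:accum}

\subsection{Two lemmas}

The first lemma is inequality (S2) of~\cite{L1}, obtained there from a maximum principle.

\begin{lemma}[Monotonicity]\label{lem:mono}
For every $\mu$, every $s\in[0,1]$ and $0\le\lambda\le\alpha(s)$, the function $S_\lambda(s,\cdot)=u_{xx}+\lambda u_x^2$ is nonincreasing on $[0,\infty)$.
\end{lemma}

\begin{proof}
Since $u_x^2$ increases on $[0,\infty)$, it suffices to take $\lambda=\alpha(s)$. By (P2) we may assume that $\mu$ has finite support, approximating it with $\alpha(s)$ kept fixed. At time $1$ we have $S_1\equiv1$.

Suppose that the claim holds at time $t$ and that $\alpha\equiv\lambda$ on $[s,t)$. By \eqref{eq:CH} and evenness, $S_\lambda(s,x)$ is the mean of $S_\lambda(t,y)$ over $y>0$ with weight $e^{\lambda u(t,y)-y^2/(2v)}\cosh(xy/v)$. Its $x$-derivative is the covariance of $S_\lambda(t,y)$ and $(y/v)\tanh(xy/v)$. For $x\ge0$ these two functions of $y$ are monotone in opposite directions, so the covariance is nonpositive. Backward induction finishes the proof.
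\end{proof}

\begin{lemma}[A Gaussian inequality]\label{lem:gauss}
Let $V$ be even, smooth, convex and nonconstant, with $V'$ and $V''$ bounded. Suppose that $V''+V'^2$ is nonincreasing on $[0,\infty)$. Write $[\phi]=\E[\phi(g)e^{V(g)}]/\E e^{V(g)}$. Then
\[
[V'^2]^{1/2}<\max\bigl\{[V''^2]^{1/2},\ [V''+V'^2]\bigr\}.
\]
\end{lemma}

\begin{proof}
Define $s>0$ and $y\ge0$ by $[V'^2]=s^2$ and $[V'']=sy$. If the claim fails, then
\[
[V''^2]\le s^2\qquad\text{and}\qquad s\le1-y.
\]
Let $k$ and $v$ be the mean and variance of $Q=V''+\frac12V'^2$ under $[\cdot]$. On $[0,\infty)$ the function $V''+\frac14V'^2$ is nonincreasing and $V'^2$ is nondecreasing. Hence
\begin{equation}\label{eq:kv}
k=s\Bigl(y+\frac s2\Bigr)\le s\,\frac{1+y}2,\qquad
v=\Var V''+\operatorname{Cov}\bigl(V''+\tfrac14V'^2,V'^2\bigr)\le s^2(1-y^2).
\end{equation}

Let $f=e^{V/2}/(\E e^{V(g)})^{1/2}$. This is a unit vector in Gaussian $L^2$, with $2f'=V'f$ and $2f''=Qf$. Let $f_n$ be its coefficients in the orthonormal Hermite basis. Only even $n$ occur, and
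\[
4\sum_nnf_n^2=s^2,\qquad4\sum_nn(n-1)f_n^2=k^2+v,\qquad2\sqrt2\,f_2=\E(Qf)(g)=:a\ge0.
\]
Since $3n\le n(n-1)$ for $n\ge4$, we obtain
\begin{equation}\label{eq:herm}
3s^2\le k^2+v+2a^2.
\end{equation}
The first sum also gives $1-f_0^2\le s^2/8$. The vector $(Q-k)f$ has norm $\sqrt v$ and is orthogonal to $f$, and $1-f_0f$ has norm $(1-f_0^2)^{1/2}$. Therefore
\begin{equation}\label{eq:a}
a=kf_0+\E\bigl((Q-k)f\,(1-f_0f)\bigr)(g)\le k+s\sqrt{v/8}
\le s\Bigl(\frac{1+y}2+(1-y)\sqrt{\frac{1-y^2}8}\Bigr).
\end{equation}
Inserting \eqref{eq:kv} and \eqref{eq:a} in \eqref{eq:herm} gives
\[
3\le\tfrac34(1+y)^2+(1-y^2)+\tfrac1{\sqrt2}(1-y^2)^{3/2}+\tfrac14(1-y)^2(1-y^2).
\]
Move the first two terms to the left, which becomes $\frac14(1-y)(5-y)$, and divide by $1-y>0$:
\[
1+\frac{1-y}4\le\sqrt{\frac{(1+y)^3(1-y)}2}+\frac{(1-y)(1-y^2)}4.
\]
This is false, because $(1+y)^3(1-y)\le27/16<2$.
\end{proof}

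\subsection{Proof of Theorem~\ref{thm:accum}}

Write $\Gamma=\Gamma_{\mu_0}$. By (P2) and (P3), $0<\chi\le1$ and $\beta^2\chi^2=\Gamma'(0)\le1$. Suppose that $\mu_0\ne\delta_0$ and that $0$ is an isolated point of its support. Let $q$ be the least positive point of the support, and put
\[
\lambda=\mu_0(\{0\})>0,\qquad t=\beta^2q,\qquad V(x)=\lambda u(q,\sqrt t\,x).
\]
By (P2) and Lemma~\ref{lem:mono}, $V$ satisfies the hypotheses of Lemma~\ref{lem:gauss}. By \eqref{eq:CH}, $[\cdot]$ is the law of $X_q/\sqrt t$. Hence (P3) and \eqref{eq:CH} give
\begin{gather*}
[V'^2]=\lambda^2t\,\Gamma(q)=(\lambda t/\beta)^2,\qquad
[V''^2]=(\lambda t/\beta)^2\,\Gamma'(q)\le(\lambda t/\beta)^2,\\
[V''+V'^2]=\lambda t\,S_\lambda(0,0)=\lambda t\chi\le\lambda t/\beta.
\end{gather*}
This contradicts Lemma~\ref{lem:gauss}, and the dichotomy follows.

If $\mu_0=\delta_0$, then $u(0,\cdot)-\lc$ is constant and $\chi=1$. Otherwise $\Gamma(q_n)=q_n$ along a sequence $q_n\downarrow0$, so $\Gamma'(0)=1$ and $\chi=1/\beta$. Since $\chi\le\min(1,1/\beta)$, equality holds in both cases.\qed

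\section{Reentrance near the triple point}\label{sec:p}

\subsection{The triple point}\label{sec:triple}

Let $p\ge3$. For $r>0$, let $\Er_r$ be the mean for the density proportional to $\cosh(x)e^{-x^2/(2r)}$. It agrees with $N(r,r)$ on even functions, and $\frac{\dd}{\dd r}\Er_rf=\Er_r[\frac12f''+f'\tanh]$. Put $\psi(r)=\Er_r\lc$ and $\mm(r)=\Er_r\tanh^2=\E\tanh(r+\sqrt rg)$. Then $\psi'=(1+\mm)/2$ and $\mm'(r)=\Er_r\sech^4$, so $\mm(r)<\min(r,1)$.

Write $\Gamma_\beta$ and $\Phi_\beta$ for $\Gamma_{\delta_0}$ and $\Phi_{\delta_0}$. By \eqref{eq:CH},
\[
\Gamma_\beta(q)=\mm(\xi'(q)),\qquad
\Phi_\beta(q)=\psi(\xi'(q))-\frac{\xi'(q)}2-\frac{p-1}2\xi(q).
\]
Also $\Par(\delta_0,0)=\PM(\beta):=\log2+\beta^2/4$. By (P3), $F^0(\beta,0)=\PM(\beta)$ exactly when $\Phi_\beta\le0$ on $[0,1]$. We let $\beta_1$ be the supremum of these $\beta$.

\begin{lemma}\label{lem:triple}
One has $0<\beta_1^2\le4\log2$. The function $\Phi_{\beta_1}$ is nonpositive and has exactly one zero $q_1$ in $(0,1]$. Moreover $q_1<1$, $\Gamma_{\beta_1}(q_1)=q_1$ and $\Gamma_{\beta_1}'(q_1)<1$.
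\end{lemma}

\begin{proof}
Since $\psi(r)\ge r-\log2$, we have $\Phi_\beta(1)\ge\beta^2/4-\log2$. Also $\Phi_\beta'(q)<0$ wherever $\xi'(q)<q$. This holds for all small $q>0$, locally uniformly in $\beta$, and on all of $(0,1]$ if $\beta$ is small. These facts give the bounds on $\beta_1$. By continuity they also show that $\Phi_{\beta_1}\le0$ has a zero $q_1>0$. As $\Phi_{\beta_1}'(1)<0$, this zero is an interior maximum and hence a fixed point of $\Gamma_{\beta_1}$. Rolle's theorem gives another fixed point in $(0,q_1)$.

Put $k(x)=\int_0^x\sech^3$. Integration by parts gives
\[
\frac{r\mm'(r)}{\mm(r)}=\frac{\int_0^\infty xk(x)e^{-x^2/(2r)}\,\dd x}{\int_0^\infty\sinh x\tanh x\,e^{-x^2/(2r)}\,\dd x}.
\]
The ratio of the integrands is $(x/\sinh x)\cdot(\int_0^x\sech^3/\int_0^x\sech^2)$, a product of positive decreasing functions. The $r$-derivative of the quotient is the covariance of this ratio with $x^2/(2r^2)$, so it is negative. Thus $\log(\Gamma_{\beta_1}(q)/q)$ is strictly concave in $\log q$. It follows that $\Gamma_{\beta_1}'(q_1)<1$ and that there is no third positive fixed point. A second positive zero of $\Phi_{\beta_1}$ would produce one.
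\end{proof}

At $\beta=\beta_1$ put
\begin{gather*}
\Lambda=\xi'(q_1),\qquad\zeta=\xi(q_1)=\frac{\Lambda q_1}p,\qquad\Omega=\xi''(q_1)=\frac{(p-1)\Lambda}{q_1},\\
w=\Er_\Lambda\sech^4,\qquad B=\Er_\Lambda[\sech^4-\sech^2\tanh^2]=2w-(1-q_1),
\end{gather*}
and let $\mathsf V$ be the variance of $\lc$ under $\Er_\Lambda$. Note that $\Omega B<\Omega w=\Gamma'_{\beta_1}(q_1)<1$. Nishimori's coefficients are given by
\[
\beta_1^2A_{\rm SG}=\frac{\zeta^2}{\mathsf V-(p-1)\zeta},\qquad
\beta_1^2A_{\rm FM}=\zeta+\frac{\Lambda^2B}{1-\Omega B}.
\]

\begin{lemma}[The sign]\label{lem:sign}
$\mathsf V>(p-1)\zeta$ and $A_{\rm FM}>A_{\rm SG}$.
\end{lemma}

\begin{proof}
Let $D(x)=x\tanh x-\Lambda$. Integration by parts gives $\Er_\Lambda[fD]=\Lambda\Er_\Lambda[f'\tanh]$. Taking $f=1$, $\lc$, $\sech^2$ and $D$ in turn, we find
\begin{gather*}
\Er_\Lambda D=0,\qquad\Er_\Lambda[D\lc]=\Lambda q_1,\\
\Er_\Lambda[x\tanh x\sech^2x]=\Lambda B,\qquad\Er_\Lambda D^2=\Lambda q_1+\Lambda^2B.
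\end{gather*}
In particular $\rho:=\Lambda B/q_1>0$. Since $D$ is not an affine function of $\lc$, Cauchy--Schwarz gives $\mathsf V>\Lambda q_1/(1+\rho)=p\zeta/(1+\rho)$. As $(p-1)\rho=\Omega B<1$, this yields
\[
\mathsf V-(p-1)\zeta>\zeta\,\frac{1-(p-1)\rho}{1+\rho}>0,\qquad
\beta_1^2A_{\rm SG}<\zeta\,\frac{1+\rho}{1-(p-1)\rho}=\beta_1^2A_{\rm FM}.\qedhere
\]
\end{proof}

\subsection{The spin-glass side}

\begin{proposition}\label{prop:SG}
For $\beta=\beta_1(1+\varepsilon)$ with $\varepsilon\downarrow0$,
\[
F^0(\beta,0)\ge\PM(\beta)-\tfrac12\beta_1^2A_{\rm SG}\,\varepsilon^2-o(\varepsilon^2).
\]
\end{proposition}

\begin{proof}
By uniqueness at $\beta_1$, the zero-field minimizer $\mu$ tends to $\delta_0$. So $\Phi_\mu\to\Phi_{\beta_1}$ and $\Gamma_\mu'\to\Gamma'_{\beta_1}$ uniformly. By (P3) and Lemma~\ref{lem:triple}, the support of $\mu$ eventually lies in arbitrarily small intervals around $0$ and $q_1$. On both intervals $\Gamma_\mu'<1$, because $\Gamma_{\beta_1}'(0)=0$ and $\Gamma'_{\beta_1}(q_1)<1$. Each therefore contains at most one fixed point of $\Gamma_\mu$. Hence $\mu=(1-y)\delta_0+y\delta_q$, with $y\to0$ and $q\to q_1$.

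Let $r=\xi_\beta'(q)$ and $\ell(x)=\log\E\cosh^x(\sqrt rg)$. Then $\ell(1)=r/2$, $\ell'(1)=\psi(r)$, and $\ell''(1)$ is the variance of $\lc$ under $\Er_r$. The Cole--Hopf and Taylor formulas give
\begin{align*}
F^0(\beta,0)-\PM(\beta)&=\frac{\ell(1-y)}{1-y}-\frac r2+\frac{p-1}2\,y\,\xi_\beta(q)\\
&=-y\Phi_\beta(q)+\frac{y^2}2\bigl(\mathsf V-2\psi(\Lambda)+\Lambda+o(1)\bigr).
\end{align*}
Here $2\psi(\Lambda)-\Lambda=(p-1)\zeta$, since $\Phi_{\beta_1}(q_1)=0$. Next, $\beta\partial_\beta\Phi_\beta=\xi_\beta'\Gamma_\beta-(p-1)\xi_\beta$ equals $\zeta$ at $(\beta_1,q_1)$. Together with $\Phi_{\beta_1}\le0$, this gives $\Phi_\beta(q)\le(\zeta+o(1))\varepsilon$. Minimizing the resulting quadratic in $y$ proves the claim.
\end{proof}

\subsection{The ferromagnetic side}

Let $Z(m)$ be the partition function restricted to one of the $N+1$ values $m$ of the magnetization. The following bounds hold up to errors that vanish as $N\to\infty$, uniformly in $m$, $q$ and bounded $h$:
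\begin{align}
N^{-1}\E\log Z&\ge F^0(\beta,0),\label{eq:low}\\
N^{-1}\E\log Z(m)&\le F^0(\beta,0)+\beta j_0m^p-\I(m),\label{eq:up1}\\
N^{-1}\E\log Z(m)&\le\Par(\delta_q,h)+\beta j_0m^p-hm.\label{eq:up2}
\end{align}
Indeed, the bias contributes $N\beta j_0m^p+O(1)$ to the exponent, and it has mean zero under the uniform measure $\E\gibbs\cdot_0$. So \eqref{eq:low} and \eqref{eq:up1} follow from Jensen's inequality and \eqref{eq:unif}. For \eqref{eq:up2}, insert the field $h$, drop the restriction and use (P1). The convergence in (P1) is locally uniform in $h$, because the free energies are $1$-Lipschitz in $h$.

\begin{proposition}\label{prop:FM}
Let $\beta=\beta_1(1+\varepsilon)$ with $\varepsilon>0$ small, and $j_0=\beta_1/2+\delta$. Write the right side of \eqref{eq:up2} as $\PM(\beta)+\beta\delta m^p+U$. One can choose $q$ and a bounded $h$ so as to achieve either of the following.
\begin{enumerate}
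\item[\textup{(a)}] $U=\Phi_{\beta_1}(m)+O(\varepsilon)$, uniformly in $m\in[0,1]$.
\item[\textup{(b)}] $U\le-\frac12\beta_1^2A_{\rm FM}\,\varepsilon^2+O(\eta\varepsilon^2+\varepsilon^3)$, if $|m-q_1|\le\eta$ and $\eta$ is small.
\end{enumerate}
\end{proposition}

\begin{proof}
In this proof $\xi$, $\Gamma$ and $\Phi$ are taken at $\beta_1$. For $z\in[0,1]$ and real $t$, choose
\[
q=(1+\varepsilon)^{-2/(p-1)}z,\qquad r=\xi_\beta'(q)=\xi'(z),\qquad h=r-t.
\]
Evaluating $\Par(\delta_q,h)$ gives
\[
U=(1+\varepsilon)\xi(m)-(r-t)m+\E\lc(r-t+\sqrt rg)-\frac r2+\frac{p-1}2(1+\varepsilon)^{-2/(p-1)}\xi(z).
\]
The choice $z=m$, $t=0$ gives (a). For (b) take
\[
t=\frac{\varepsilon\Lambda}{1-\Omega B},\qquad d=-\frac{\varepsilon\Lambda+t}\Omega,\qquad z=m-d.
\]
Taylor's formula in $(\varepsilon,t,d)$ at fixed $z$ gives, up to $O(\varepsilon^3)$,
\[
U=\Phi(z)+t(z-\Gamma(z))+\frac{1-\Gamma(z)}2t^2+\frac{\xi''(z)}2d^2+(\varepsilon r+t)d+\frac{p+1}{2(p-1)}\xi(z)\varepsilon^2.
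\]
Let $\lambda=1-\Omega w>0$. Up to factors $1+O(\eta+\varepsilon)$, the first two terms are $-\frac14\Omega\lambda(z-q_1)^2$ and $t\lambda(z-q_1)$. Their sum is therefore at most $(\lambda/\Omega+O(\eta+\varepsilon))t^2$. In the other terms we may replace $z$ by $q_1$. Since $\lambda/\Omega+(1-q_1)/2=1/\Omega-B/2$, we get, up to the stated error,
\begin{align*}
U&\le\Bigl(\frac1\Omega-\frac B2\Bigr)t^2-\frac{(\varepsilon\Lambda+t)^2}{2\Omega}+\frac{p+1}{2(p-1)}\zeta\varepsilon^2\\
&=-\frac{\varepsilon^2}2\Bigl(\frac{\Lambda^2B}{1-\Omega B}+\frac{2\Lambda^2}\Omega-\frac{p+1}{p-1}\zeta\Bigr).
\end{align*}
This is (b), because $\Lambda^2/\Omega=p\zeta/(p-1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:p}}

The variables $N^{-1}\log Z$ and $N^{-1}\log Z(m)$ are $O(N^{-1/2})$-Lipschitz functions of standard Gaussians. Suppose that on some set of magnetizations $N^{-1}\E\log Z(m)$ stays a fixed amount below $N^{-1}\E\log Z$. By Gaussian concentration and a union bound, that set then has exponentially small expected Gibbs mass.

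\paragraph{The warm point.} Let $\beta=2j_0>\beta_1$, and let $\E_0$ refer to the centred law of the couplings. The average of the biased law over gauge transformations has density $Z/\E_0Z$ with respect to the centred law. As $Z$ is gauge invariant,
\[
\E\log Z=\frac{\E_0[Z\log Z]}{\E_0Z}\ge\log\E_0Z=N\PM(\beta)+O(1).
\]
Also $\PM(\beta)>F^0(\beta,0)$, by the definition of $\beta_1$. For small $\delta$, Lemma~\ref{lem:triple} gives $\beta j_0=\beta^2/2<2$. So $\beta j_0m^p\le m^2/2\le\I(m)$ if $|m|\le m_1$, and also if $m<0$ and $p$ is odd. On these sets the bound \eqref{eq:up1} is at most $F^0(\beta,0)$, which proves (i).

\paragraph{The cold point.} Let $\beta=\beta_1+c\sqrt\delta$, so that $\beta_1^2\varepsilon^2=c^2\delta$. We compare with \eqref{eq:low} in three ranges.

For $|m-q_1|\le\eta$, Propositions~\ref{prop:SG} and~\ref{prop:FM}(b) show that $F^0(\beta,0)$ exceeds the bound \eqref{eq:up2} by at least
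\[
\bigl(\tfrac12(A_{\rm FM}-A_{\rm SG})c^2-\beta_1q_1^p-O(\eta)-o(1)\bigr)\delta\qquad(\delta\to0).
\]
Since $c>c_*$, we can fix $\eta$ so that this is positive for all small $\delta$.

Next fix $m_0>0$ such that $\beta j_0m_0^{p-2}\le\frac14$ for all small $\delta$. If $|m|\le m_0$, or if $m<0$ and $p$ is odd, the bound \eqref{eq:up1} is at most $F^0(\beta,0)-m^2/4$.

For $m\in[m_0,1]$ with $|m-q_1|\ge\eta$, the function $\Phi_{\beta_1}$ is at most a negative constant. By Propositions~\ref{prop:SG} and~\ref{prop:FM}(a), the bound \eqref{eq:up2} lies uniformly below $F^0(\beta,0)$ there once $\delta$ is small.

For even $p$ we have $Z(-m)=Z(m)$. Hence, for each small $\delta$ and every $a>0$, the expected Gibbs mass of $\{|m|\ge a\}$ tends to $0$. This proves (ii).\qed

\section{Reentrant Gibbs states on a decorated square lattice}\label{sec:lat}

We use standard facts on Gibbs states and on the Ising ferromagnet, for which see~\cite{FV}. Put $\vartheta=1-2p$.

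\subsection{The decimated coupling}

Summing over the interior spins of a two-terminal graph leaves an effective coupling $K$ between its terminals. In parallel the couplings add, and in series their hyperbolic tangents multiply. The gadgets thus become iid couplings on $\Z^2$. Given the spins of $\Z^2$, the gadget interiors are independent with prescribed laws, so the Gibbs states of the two models correspond bijectively. Uniqueness is a translation-invariant event of the disorder, so it has probability $0$ or $1$.

Call $X=e^{-2|K|}$ the \emph{weight} of a two-terminal graph. A single edge has weight $x=e^{-2\beta}$. Since $\tanh|K|=e^{-2\operatorname{artanh}X}$, the quantity $\operatorname{artanh}X$ is additive in series. For graphs of weights $X_i$ in series we therefore have
\begin{equation}\label{eq:series}
X\ge\max_iX_i,\qquad\tanh\sum_iX_i\le X\le\sum_iX_i,\qquad\tanh|K|\le e^{-2\sum_iX_i}.
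\end{equation}

Until Section~\ref{sec:order}, let $p=p_0$. A long path has negative coupling with probability $q=(1-\vartheta^{1000})/2=0.41748\ldots$. Call a unit \emph{neutral} if its two paths have opposite signs. This has probability $2q(1-q)>0.486$, and the unit then has weight $x$. Otherwise, by \eqref{eq:series}, its branch has a weight $y>x$ with
\[
\tanh^2(1000x)\le y\le2x+10^6x^2.
\]
If the branch has the sign of the direct edge, the unit has weight $xy\le x$. If not, the unit is \emph{frustrated} and has weight $x/y\ge x$. Using $\coth^2u\le1+u^{-2}$,
\begin{equation}\label{eq:frus}
\frac1{2+10^6x}\le\frac xy\le x+\frac{10^{-6}}x.
\end{equation}
In every case the coupling of a unit has the sign of its direct edge. So the coupling $K$ of the gadget satisfies $\Pp(K<0)\le12p_0=0.0108$.

Given the signs of all edges outside the long paths, the units are independent. Each is frustrated with probability $q^2$ or $(1-q)^2$, hence at least $0.174$. The second value requires a negative direct or connector edge. The unconditional probability is therefore at most $q^2+3p_0(1-2q)<0.175$.

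\subsection{Uniqueness}

\begin{lemma}\label{lem:uniq}
For iid couplings on $\Z^2$ with $\E\tanh|K|<\sqrt2-1$, the Gibbs state is almost surely unique.
\end{lemma}

\begin{proof}
Consider the ferromagnet with couplings $|K_e|$ in a box with plus boundary condition. For an edge $e=\{i,j\}$ put $t=\tanh|K_e|$. Then $\gibbs{\sigma_0}^+=(a+tb)/(1+tc)$, where $a,b,c$ are the means of $\sigma_0$, $\sigma_0\sigma_i\sigma_j$ and $\sigma_i\sigma_j$ with $e$ removed. Griffiths' inequalities give $c\ge0$ and $b\ge ac$, so this function of $t$ is concave.

Applying Jensen's inequality edge by edge bounds $\E\gibbs{\sigma_0}^+$ by the magnetization of the uniform model with $t=\E\tanh|K|$. That model lies below Onsager's critical value $t=\sqrt2-1$, so the bound tends to $0$ as the box grows. Thus almost surely the plus state of the random ferromagnet has zero magnetization at every site, and its Gibbs state is unique. Newman's theorem~\cite[Theorem 2]{New} states that uniqueness for the couplings $|K_e|$ implies uniqueness for the couplings $K_e$.
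\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lat}(a)]
If $\beta\le1.6$, then $x\ge0.04$ and $y>0.99$. All twelve pieces of the gadget have weight at least $0.0396$, so \eqref{eq:series} gives $\tanh|K|\le e^{-0.95}<0.39$.

If $\beta\ge6.91$, then $x\le10^{-6}$. By \eqref{eq:frus} a frustrated unit has weight at least $\frac13$, so it contributes a factor of at most $\frac12$ to $\tanh|K|$. Hence $\E\tanh|K|\le(1-0.174/2)^{10}<0.41$. In both cases Lemma~\ref{lem:uniq} applies.
\end{proof}

\subsection{Non-uniqueness}

Let $A$ be a set of unfrozen sites in a finite box, with edge boundary $\partial A$. Flipping $A$ shows that the spins disagree across every edge of $\partial A$ with Gibbs probability at most $\min(1,e^{-2\sum_{\partial A}K_e})$. So, for iid couplings and $s\in[0,1]$,
\begin{equation}\label{eq:flip}
\E\gibbs{\ind\{\text{the spins disagree across all of }\partial A\}}\le\bigl(\E e^{-2sK}\bigr)^{|\partial A|}.
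\end{equation}

\begin{lemma}\label{lem:nonuniq}
If $w:=\E e^{-2sK}<\frac13$ for some $s\in[0,1]$, the Gibbs state is almost surely not unique.
\end{lemma}

\begin{proof}
Split the dual edges between unequal spins into contours, using a fixed pairing rule at dual vertices of degree four. In a box with plus boundary condition, each contour is the boundary of a set of sites in the box. Moreover $\sigma_0=-1$ exactly when an odd number of contours surround $0$. At most $\ell3^\ell$ possible contours of length $\ell$ surround $0$.

Choose $n$ with $\sum_{\ell>n}\ell(3w)^\ell<\frac14$. Let $f=(-1)^\nu\sigma_0$, where $\nu$ counts the contours of length at most $n$ around $0$. This observable is local and odd under the global flip. It equals $1$ unless a longer contour surrounds $0$, so \eqref{eq:flip} gives $\E\gibbs f^+\ge\frac12$ in every large box. If the Gibbs state were almost surely unique, it would be flip invariant, and $\E\gibbs f^+$ would tend to $0$. The zero--one law finishes the proof.
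\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lat}(b)]
Here $5.4\cdot10^{-5}\le x\le0.02$. By \eqref{eq:series} and \eqref{eq:frus}, the weight $X$ of the gadget satisfies
\[
\E X\le A:=12x+1.75\cdot10^{-6}/x.
\]
Hence $\E e^{-2sK}\le A^s+0.0108\,\E[X^{-s}\mid K<0]$.

Condition on the signs outside the long paths, which determine the sign of $K$. By independent thinning, give each unit the label F with probability exactly $0.174$, only if it is frustrated, and the label N with probability exactly $0.486$, only if it is neutral. Every labelled unit has weight at least $x$. Given the set of labels F, the number $n$ of labelled units dominates a binomial variable with parameters $10$ and $r=0.588<0.486/0.826$. The conditional mean of $1/(2+n)$ is therefore at most
\[
\int_0^1t(1-r+rt)^{10}\,\dd t=\frac1{11r}-\frac{1-(1-r)^{12}}{132r^2}<0.133.
\]
By \eqref{eq:series}, $1/X\le\coth((2+n)x)\le1+1/((2+n)x)$. So the conditional mean of $1/X$ is at most
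\[
R:=1+0.133/x.
\]
No label F occurs with probability $0.826^{10}=0.1478\ldots$. If one does occur, then $1/X\le2+10^6x$, by \eqref{eq:series} and \eqref{eq:frus}. With Jensen's inequality we obtain the following three bounds.
\begin{center}\small
\begin{tabular}{@{}clll@{}}
\toprule
$s$&bound on $\E e^{-2sK}$&interval of $x$&at its ends, at most\\
\midrule
$1$&$A+0.0108R$&$[0.006,\,0.02]$&$0.323,\ 0.323$\\[2pt]
$\frac12$&$\sqrt A+0.0108\sqrt R$&$[0.0004,\,0.006]$&$0.294,\ 0.321$\\[2pt]
$\frac12$&$\sqrt A+0.0108\bigl(0.148\sqrt R+0.853\sqrt{2+10^6x}\bigr)$&$[0.000054,\,0.0004]$&$0.331,\ 0.310$\\
\bottomrule
\end{tabular}
\end{center}
Sums and square roots preserve log-convexity, so each bound is convex in $\log x$. It is therefore below $\frac13$ on its whole interval, and Lemma~\ref{lem:nonuniq} applies.
\end{proof}

\subsection{Order at the Nishimori temperature}\label{sec:order}

\begin{proof}[Proof of Theorem~\ref{thm:lat}(c)]
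Let $p\le3/2500$ and $\tanh\beta=\vartheta$. On any finite graph, $\E\gibbs{\sigma_u\sigma_v}$ is then nonnegative and does not increase when edges are deleted~\cite{N81,K}. (It is the mean square of the conditional expectation of $\tau_u\tau_v$ for a planted configuration $\tau$, and deleting edges discards observations.) The torus contains the free box, which has all but $O(L)$ of its vertices. So it suffices to treat the free box.

\emph{The skeleton.} First keep only the terminal and direct edges. Each gadget becomes a path of twelve edges, for which
\[
w:=\E e^{-K}=(1-\vartheta^{24})^{1/2},\qquad9w^2\le z:=432p<1.
\]
Fix $\eta>0$, and let $a,b$ be sites of $\Z^2$ at distance at least $\eta L$ from the boundary of the box. If $\sigma_a\ne\sigma_b$, a simple dual cycle of disagreement edges separates $a$ from $b$.

If this cycle passes through the outer face, it has length $\ell\ge\eta L$, since it also meets the central square. There are $O(L3^\ell)$ such cycles of length $\ell$, so by \eqref{eq:flip} they contribute $o(1)$. Otherwise the cycle surrounds $a$ or $b$. At most $k3^{2k-2}$ cycles of length $2k$ surround a given site, because each crosses one of the first $k$ edges to its right. Thus the averaged probability that $\sigma_a\ne\sigma_b$ is at most $2P+o(1)$, where
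\[
P=\frac19\sum_{k\ge2}kz^k=\frac{z^2(2-z)}{9(1-z)^2}.
\]

Two adjacent spins disagree with averaged probability at most $(1-\vartheta^2)/2\le2p$, as one sees by deleting all other edges. Every skeleton vertex is within six edges of $\Z^2$. So skeleton vertices $u',v'$ in the central square satisfy
\begin{equation}\label{eq:lro}
\E\gibbs{\sigma_{u'}\sigma_{v'}}\ge C(p)-o(1),\qquad C(p)=1-4P-48p.
\end{equation}
The function $C$ is decreasing, with $C(3/2500)>0.17$ and $C(p_0)>0.66$.

\emph{The other vertices.} Let $d(u)$ be the distance from a vertex $u$ to the skeleton. For $u,v$ in different central gadgets, keep the skeleton together with one shortest path to it from each of $u$ and $v$. Each pendant edge multiplies the averaged correlation by $\E\tanh(\beta J_e)=\vartheta^2$. Hence in the full box
\[
\E\gibbs{\sigma_u\sigma_v}\ge\vartheta^{2d(u)+2d(v)}\bigl(C(p)-o(1)\bigr).
\]
The $j$th vertex of a long path has $d=1+\min(j,1000-j)$, so the average of $d$ over a gadget is below $252$. Drop all other pairs, apply Jensen's inequality, and let $L\to\infty$ and then $\eta\to0$. This gives
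\[
\liminf_L\E\gibbs{M_L^2}\ge\vartheta^{1008}C(p)>0.
\]
At $p_0$ the right side exceeds $0.16\cdot0.66>0.1$.

\emph{Non-uniqueness.} A unique Gibbs state is the limit of the free-box measures, and it is extremal and flip invariant. Almost-sure uniqueness would therefore give $\E\gibbs{\sigma_0\sigma_b}\to0$ as $b\to\infty$. This contradicts \eqref{eq:lro}, which remains valid when the deleted edges are restored. The zero--one law completes the proof.
\end{proof}

\section{Discussion}

\paragraph{Real $p$.} The proofs of Lemmas~\ref{lem:triple} and~\ref{lem:sign} use only that $p>2$. They show that the difference of specific heats $C_{\rm SG}-C_{\rm FM}=\beta_1^2(A_{\rm FM}-A_{\rm SG})$ is positive for every real $p>2$. This answers the sign question raised in~\cite{N26} and listed as open in~\cite{Pei}.

\paragraph{Open problems.} The constant $c_*$ is the one at which the replica computation places the boundary. We have not proved that order persists for $c<c_*$. Lemma~\ref{lem:gauss} relies on the reference measure being exactly Gaussian, which is the case only on the first gap. An extension to later gaps would shorten the proof that the support of the SK Parisi measure is an interval. The shape of the boundary for the nearest-neighbour model on $\Z^2$ is not addressed by any of these arguments.

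\end{document}
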